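# The exact delay margin under simultaneous gain and phase margin constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much delay a proper rational controller can tolerate while it simultaneously provides a gain margin $k>1$ and a phase margin $0<\varphi<\pi$. The plant is any unstable, proper, real rational scalar transfer function without poles or zeros on the imaginary axis. Let $N$ be its total number of poles and zeros in the right half plane. The maximum delay margin is the largest delay for which an explicit system of at most $N$ equations in at most $3N$ real unknowns has an admissible solution, and it is zero if there is none. Every solution yields controllers, and optimality can be certified from a Bode plot. The proof uses a duality theorem that also covers independent margins. For one unstable pole $p$ and at most one nonminimum phase zero $z>p$, the answer is a two-variable supremum of elliptic integrals. In a design example of Ringh, Karlsson and Lindquist, this raises the delay margin from $2.254$ to $8.89$.

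## I. Introduction

A feedback loop must usually withstand errors in gain, phase and timing at once. If only the gain or only the phase is uncertain, the best margin of a linear time invariant controller follows from one conformal map and Pick's theorem [10]. With an uncertain delay, the region that the Nyquist curve must avoid changes with frequency, and one conformal map no longer suffices.

Middleton and Miller [11] gave upper bounds on the delay margin, which are tight for some plants with few unstable poles. Further upper bounds appear in [9], and Qi, Zhu and Chen [13] obtained lower bounds by analytic interpolation. Ringh, Karlsson and Lindquist [15] improved the lower bounds by confining the complementary sensitivity function to shifted discs. They also considered maximizing the delay margin under prescribed gain and phase margins. For this joint problem their method gives lower bounds, which depend on a heuristic choice of the shift.

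In this paper we compute the exact value of the joint problem for scalar plants without poles or zeros on the imaginary axis. The extremal loop has finitely many frequency intervals, on which it alternately has constant gain and affine phase. We bound the number of intervals in terms of the plant, which makes the problem finite dimensional.

Several of the ideas have a history. Loops specified by gain on some intervals and by phase on others go back to Bode [1], and the formula we use for them is that of Keldysh and Sedov [12]. The principle that an optimal loop lies on its constraints is familiar from quantitative feedback theory [5]. For smooth simply connected constraints, the corresponding function theory is due to Forstnerič [3] and Helton and Marshall [8]; see also [16]. Duality between robust stabilization and unstable cancellations is known for norm balls [7] and for convex rank-one uncertainty [6], [14]. The regions treated here are nonconvex, have corners, and close up at a finite frequency.

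Section II describes the forbidden regions. Section III gives the duality theorem, and Section IV the main result. Section V treats plants with one unstable pole, Section VI a numerical example, and Section VII concludes. The longer proofs are in the Appendix.

## II. Stability margins and forbidden regions

Let $\mathbb C_+$ be the open right half plane, $\mathbb D$ the open unit disc, and $\hat{\mathbb R}=\mathbb R\cup\{\infty\}$ with the chordal metric. A function is *real* if $f(\bar s)=\overline{f(s)}$. We write $\mathcal H_\infty$ for the real bounded analytic functions on $\mathbb C_+$, and $\mathcal A$ for those that extend continuously to $i\hat{\mathbb R}$.

Throughout, $P$ is proper and real rational, with no poles or zeros on $i\mathbb R$. It has $n\ge1$ poles and $m\ge 0$ zeros in $\mathbb C_+$, counted with multiplicity, and $N=n+m$. Let $B_p$ and $B_z$ be their Blaschke products, normalized to equal $1$ at $s=0$, and put
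$$\mathcal I=\{T\in\mathcal H_\infty:\ T\in B_z\mathcal H_\infty,\ \ 1-T\in B_p\mathcal H_\infty\}.$$
If $K$ internally stabilizes $P$, then $T=PK/(1+PK)\in\mathcal I$. Conversely, a rational $T\in\mathcal I$ that vanishes to sufficiently high order at $\infty$ gives the proper stabilizing controller $K=T/(P(1-T))$.

### A. The joint margin problem

Fix $k\ge1$ and $0\le\varphi<\pi$, and set $\gamma=\frac12\log k$. *Simultaneous* margins correspond to the perturbations
$$\Omega_\tau=\{\kappa e^{-i\theta}e^{-ts}:\ |\log\kappa|\le\gamma,\ |\theta|\le\varphi,\ 0\le t\le\tau\}.$$
Scaling the controller by $\sqrt k$ shows that this is equivalent to the convention $\kappa\in[1,k]$ of [15]. *Independent* margins correspond instead to
$$\Omega_\tau=[1,k]\cup\{e^{-i\theta}:|\theta|\le\varphi\}\cup\{e^{-ts}:0\le t\le\tau\}.$$

A delay $\tau>0$ is *achievable* if some proper real rational $K$ internally stabilizes $P$ and
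$$\inf_{s\in\mathbb C_+}|1+T(s)(\Delta(s)-1)|>0\quad\text{for every }\Delta\in\Omega_\tau. \tag{1}$$
Let $\tau_{\max}=\tau_{\max}(k,\varphi)$ be the supremum of the achievable delays, or $0$ if there are none.

### B. The forbidden regions

The value set $\{\Delta(i\omega):\Delta\in\Omega_\tau\}$ depends only on $x=\omega\tau$; call it $V(x)$. It first surrounds the origin at $|x|=x_*$, where $x_*=2\pi-2\varphi$ for simultaneous margins and $x_*=2\pi-\varphi$ for independent margins. Define
$$S(x)=V(x)\quad(|x|<x_*),\qquad S(x)=V(2\pi)\cup\bar{\mathbb D}\quad(x_*\le|x|\le\infty).$$
For simultaneous margins, $S(x)$ is thus an annular sector for $|x|<x_*$, and otherwise the disc of radius $e^\gamma$.

In both cases $S(x)$ is compact and connected, contains $1$, and has connected complement. It increases with $x\ge0$, the set $S(-x)$ is its mirror image in the real axis, and the graph of $S$ is compact in $\hat{\mathbb R}\times\mathbb C$.

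We say that $T\in\mathcal A$ *avoids* a family of sets $X(\omega)$ if $1-1/T(i\omega)\notin X(\omega)$ for all $\omega\in\hat{\mathbb R}$. Note that $1-1/T=-1/(PK)$. The following is the counterpart of [15, Thm. 1] for joint margins.

**Lemma 1.** *For either type of margins, $\tau>0$ is achievable if and only if some $T\in\mathcal I\cap\mathcal A$ avoids $S(\omega\tau)$. Every such $T$ satisfies (1).*

*Proof.* See Appendix A. ∎

So irrational controllers with $T\in\mathcal A$ give the same $\tau_{\max}$. By compactness, achievability also survives a small increase of $k$, $\varphi$ and $\tau$. Hence $\tau>0$ is achievable exactly when $\tau<\tau_{\max}$, and
$$\tau_{\max}(k,\varphi)=\sup\{\tau_{\max}(k',\varphi'):\ k'>k,\ \varphi<\varphi'<\pi\}. \tag{2}$$

## III. Tight upper bounds via analytic interpolation

Consider the class
$$\mathcal D=\Big\{\frac{B_pF}{B_z\Theta}:\ F\in\mathcal H_\infty,\ \Theta\text{ a real Blaschke product},\ \deg\Theta\le n-1\Big\}.$$
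For $D\in\mathcal D$, the plant $PD$ has fewer unstable poles than $P$. Such perturbations are the only obstruction to robust stabilization.

**Theorem 2.** *Let $k\ge1$, $0\le\varphi<\pi$ and $\tau>0$. For simultaneous as well as independent margins, exactly one of the following holds:*

1. *$\tau$ is achievable;*
2. *there is a $D\in\mathcal D$ with $D(i\omega)\in S(\omega\tau)$ for almost all $\omega$.*

*Proof.* See Appendix B. ∎

For example, $D=B_p$ belongs to $\mathcal D$, has modulus one on the axis, and has phase lag between $0$ and $C\omega$ for some constant $C$. Thus $\tau_{\max}<\infty$.

## IV. The maximum delay margin

In this section the margins are simultaneous, $k>1$ and $0<\varphi<\pi$.

A *design* consists of:

- a number $\tau>0$ and an integer $\nu$ with $n\le\nu\le N$;
- a real rational all-pass function $A$, with $A(0)=1$, that has exactly $\nu$ poles and at most $N-1$ zeros in $\mathbb C_+$; these include the poles and zeros of $P$ in $\mathbb C_+$, respectively, with multiplicity;
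- frequencies $0<\omega_1<\dots<\omega_{2\nu}\le\omega_*:=2(\pi-\varphi)/\tau$.

A design has at most $3N$ real parameters. With $\omega_0=0$ and $\omega_{2\nu+1}=\infty$, define the *gaps* $G_j=[\omega_{2j},\omega_{2j+1}]$, $0\le j\le\nu$, and the *bands* $I_j=[\omega_{2j-1},\omega_{2j}]$, $1\le j\le\nu$. Put $e_j=(-1)^{\nu-j}$.

Let $\psi(\omega)$ be the continuous argument of $A(i\omega)$ with $\psi(0)=0$, and set
$$\rho(s)=\prod_{j=1}^{2\nu}(s^2+\omega_j^2)^{1/2},\qquad 
\beta(\omega)=\begin{cases}\gamma&\text{on the gaps},\\ \varphi+\tau\omega-\psi(\omega)&\text{on }I_j\text{ if }e_j=1,\\ \varphi+\psi(\omega)&\text{on }I_j\text{ if }e_j=-1,\end{cases}$$
where $\rho(s)>0$ for $s>0$. The design is *balanced* if
$$\int_0^\infty\frac{\omega^{2l}\beta(\omega)}{|\rho(i\omega)|}\,d\omega=0,\qquad l=0,\dots,\nu-1. \tag{3}$$
To a balanced design we associate
$$h(s)=(-1)^\nu\,\frac{2s\rho(s)}{\pi}\int_0^\infty\frac{\beta(\omega)\,d\omega}{(s^2+\omega^2)|\rho(i\omega)|},\qquad D=\frac{e^h}{A}. \tag{4}$$
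Its loop transfer function is $-1/D$. On the axis, $D(i\omega)=e^{g(\omega)-i\ell(\omega)}$, with logarithmic gain $g=\operatorname{Re}h$ and phase lag $\ell=\psi-\operatorname{Im}h$.

**Theorem 3.** *Let the margins be simultaneous, with $k>1$ and $0<\varphi<\pi$. Then*
$$\tau_{\max}=\max\{\tau:\ \text{there is a balanced design with delay }\tau\},$$
*and $\tau_{\max}=0$ if there is no balanced design. More precisely:*

1. *If a balanced design has delay $\tau$, then every $\tau'\in(0,\tau)$ is achievable.*
2. *If that design also satisfies*
$$|g|\le\gamma\ \text{ and }\ \ell\le\varphi+\tau\omega\ \text{ on }[0,\infty),\qquad \ell\ge-\varphi\ \text{ on }[0,\omega_*], \tag{5}$$
*then $\tau=\tau_{\max}$.*
3. *If $\tau_{\max}>0$, then there is a balanced design that satisfies (5).*

The inequalities (5) are not constraints in the maximization. They serve to recognize a global optimum.

Nominal stability will follow from a Nyquist count, in which we also allow $\nu=0$.

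**Lemma 4.** *Let $D$ be real and meromorphic in $\mathbb C_+$, and extend continuously to $i\hat{\mathbb R}$ with finite nonzero values $e^{g-i\ell}$, where $\ell(0)=0$. Suppose that $e_jg>0$ on each $G_j$ and $0<e_j\ell<2\pi$ on each $I_j$. Then $D$ has exactly $\nu$ more zeros in $\mathbb C_+$ than $D-1$.*

*Proof.* The curve $1-1/D(i\omega)$ misses the origin. It meets the negative real axis only where $g<0$ and $\ell\in2\pi\mathbb Z$. This can happen only on the gaps with $e_j=-1$ and their reflections, which together form $\nu$ intervals of $\mathbb R$.

On each of these intervals $|1/D|>1$, and $\ell$ runs from a value in $(-2\pi,0)$ to a value in $(0,2\pi)$. Each therefore contributes one net counterclockwise crossing. The argument principle gives the claim. ∎

*Proof of Theorem 3.* Part 3 is proved in Appendix C. We prove parts 1 and 2 here.

*Boundary values.* We have $\rho(i\omega)=i^j|\rho(i\omega)|$ on $(\omega_j,\omega_{j+1})$. Hence the identity $\operatorname{Re}(h/\rho)=(-1)^\nu\beta/|\rho|$ on the axis is equivalent to
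$$g=e_j\gamma\ \text{ on }G_j,\qquad \ell=\begin{cases}\varphi+\tau\omega&\text{on }I_j\text{ if }e_j=1,\\-\varphi&\text{on }I_j\text{ if }e_j=-1.\end{cases} \tag{6}$$
Formula (4) says that $h/\rho$ is the Schwarz integral of the even density $(-1)^\nu\beta/|\rho|$. Thus (6) holds, and $h/\rho$ belongs to the Hardy space $H^q$ for $1<q<2$.

We claim that $h\in\mathcal A$. The density is real analytic except at $\pm\omega_1,\dots,\pm\omega_{2\nu}$, so only these points and $\infty$ need attention.

Near $i\omega_j$ there is an analytic function $h_j$ that satisfies both adjacent conditions in (6) on a full interval, since their data are real analytic. Then $(h-h_j)/\rho$ is locally in $H^q$ and has zero real part on the axis, so it extends analytically by reflection. Hence $h$ is continuous at $i\omega_j$.

The real part of $(h-\gamma)/\rho$ on the axis has compact support. Its moments of orders $0,2,\dots,2\nu-2$ vanish, by (3) and by Cauchy's theorem for $s^{2l}/\rho$. Expanding its Schwarz integral gives $(h-\gamma)/\rho=O(s^{-2\nu-1})$. Thus $h(s)\to\gamma$ as $s\to\infty$.

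*Part 1.* Let $c_j$ be the midpoint of $I_j$. Choose a rational $\eta_1\in\mathcal A$ with
$$\operatorname{Re}\eta_1(i\omega)=\prod_{j=1}^\nu\frac{\omega^2-c_j^2}{1+\omega^2},$$
and put $\eta=\eta_1+Ms/(1+\delta s)$. Take first $M$ large and then $\delta>0$ small. Then $\operatorname{Im}\eta>0$ on all bands, and $e_j\operatorname{Re}\eta>0$ on each $G_j$.

Fix $\tau'\in(0,\tau)$. Let $D_\varepsilon=De^{\varepsilon\eta}$, with gain $g_\varepsilon$ and lag $\ell_\varepsilon$. On the bands, $\varphi+\tau'\omega<\varphi+\tau\omega\le2\pi-\varphi$. For small $\varepsilon>0$, (6) therefore gives
$$\begin{aligned}
&e_jg_\varepsilon>\gamma&&\text{on }G_j,\\
&\varphi+\tau'\omega<\ell_\varepsilon<2\pi-\varphi&&\text{on }I_j\text{ if }e_j=1,\\
&\varphi+\tau'\omega-2\pi<\ell_\varepsilon<-\varphi&&\text{on }I_j\text{ if }e_j=-1.
\end{aligned}$$
The set $S(\omega\tau')$ is a sector for $\omega\le\omega_{2\nu}$, and $g_\varepsilon>\gamma$ for $\omega\ge\omega_{2\nu}$. Hence $D_\varepsilon(i\omega)\notin S(\omega\tau')$ for all $\omega\in\hat{\mathbb R}$.

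The function $D_\varepsilon$ has exactly $\nu$ zeros, so by Lemma 4 it omits the value $1$. Consequently
$$T=1/(1-D_\varepsilon) \tag{7}$$
belongs to $\mathcal I\cap\mathcal A$ and avoids $S(\omega\tau')$. By Lemma 1, $\tau'$ is achievable.

*Part 2.* Since $A$ has at most $N-1$ zeros in $\mathbb C_+$, we have $D\in\mathcal D$. By (5), $D(i\omega)\in S(\omega\tau)$ for all $\omega$. Theorem 2 gives $\tau\ge\tau_{\max}$, and part 1 gives the reverse inequality. ∎

*Remark 1.* A proper rational controller is obtained from (7) by the roll-off and approximation in Appendix A. The cases $k=1$ and $\varphi=0$ are limits of Theorem 3, by (2).

## V. Plants with one unstable pole

Let $\operatorname{agm}$ denote the arithmetic-geometric mean.

**Theorem 5.** *Suppose that $P$ has exactly one pole $p$ in $\mathbb C_+$, and either exactly one zero $z>p$ there or none, in which case put $z=\infty$. For simultaneous margins with $k\ge1$ and $0\le\varphi<\pi$, we have $\tau_{\max}=\sup_{0<a<b}J(a,b)$, where*
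$$J(a,b)=\int_p^z\frac{2\,dx}{\sqrt{(x^2+a^2)(x^2+b^2)}}-\frac{\varphi}{\operatorname{agm}(a,b)}-\frac{\log k}{\operatorname{agm}(b+a,b-a)}. \tag{8}$$

*Proof.* By (2) and an interchange of suprema, we may assume $k>1$ and $\varphi>0$.

Consider a design with $\nu=1$ and $(\omega_1,\omega_2)=(a,b)$. Then $A=B_z/B_p$ and $\psi(\omega)=2\omega\int_p^z(x^2+\omega^2)^{-1}dx$. The substitution $\omega^2=a^2\cos^2t+b^2\sin^2t$ and Gauss's formula for the arithmetic-geometric mean give
$$\int_a^b\frac{\omega\,d\omega}{|\rho|}=\frac\pi2,\qquad \int_a^b\frac{d\omega}{|\rho|}=\frac{\pi}{2\operatorname{agm}(a,b)},\qquad\int_a^b\frac{\omega\,d\omega}{(x^2+\omega^2)|\rho|}=\frac{\pi}{2\rho(x)}.$$
The substitutions $\omega=a\sin t$ and $\omega=b/\sin t$ give
$$\int_0^a\frac{d\omega}{|\rho|}=\int_b^\infty\frac{d\omega}{|\rho|}=\frac{\pi}{2\operatorname{agm}(b+a,b-a)}.$$
Thus (3) reads $\tau=J(a,b)$.

Suppose that $\tau_{\max}>0$, and take a balanced design satisfying (5). It has $\nu\le N\le2$. If $\nu=2$, then $D(0)=e^\gamma>1$ and $D(p)=0$, while the only pole of $D$ in $\mathbb C_+$ is $z>p$. So $D=1$ somewhere in $(0,p)$, contrary to Lemma 4. Hence $\nu=1$, and $\tau_{\max}$ is a value of $J$.

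Keep the function $h$ of this design, but form $\rho$ with arbitrary $0<a<b$. Cauchy's theorem for $h/\rho$ and the bounds (5) give
$$0=\int_0^a\frac{g\,d\omega}{|\rho|}+\int_a^b\frac{(\psi-\ell)\,d\omega}{|\rho|}-\int_b^\infty\frac{g\,d\omega}{|\rho|}\ \ge\ \frac\pi2\big(J(a,b)-\tau_{\max}\big).$$
Therefore $\tau_{\max}=\max J$.

Suppose instead that $\tau_{\max}=0$. If $J(a,b)>0$ for some $a<b$, increase $k$ if necessary until $0<J(a,b)\le2(\pi-\varphi)/b$. This gives a balanced design, hence an achievable delay, which is a contradiction. So $J\le0$. Since $J(a,2a)\to0$ as $a\to\infty$, the supremum is $0$. ∎

**Corollary 6.** *Under the assumptions of Theorem 5, with $\varphi=0$,*
$$\tau_{\max}=\sup_{b>0}\ \frac{2\operatorname{arsinh}(b/p)-2\operatorname{arsinh}(b/z)-\log k}{b}.$$
*If $z=\infty$, a gain margin $k$ and a delay $\tau>0$ are simultaneously achievable if and only if $p\tau<2$ and*
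$$\log k<2\operatorname{arcosh}\frac{2}{p\tau}-\sqrt{4-p^2\tau^2}.$$

*Proof.* For $\varphi=0$, the function $J$ decreases in $a$, and its limit as $a\to0$ is the displayed quotient. For the second claim, maximize $2\operatorname{arsinh}(b/p)-\tau b$ over $b>0$. This function is negative if $p\tau\ge2$. Otherwise its maximum is at $b^2=4/\tau^2-p^2$. ∎

For $k=1$, the corollary reduces to the value $2/p-2/z$ of [11].

## VI. Numerical example

The design example in [15, Sec. VIII-E] concerns
$$P(s)=0.1\,\frac{(0.1s-1)(s+0.1659)}{(s-0.1081)(s^2+0.2981s+0.06281)}$$
with simultaneous margins $k=1.5$ and $\varphi=\pi/12$. The method used there guarantees a delay margin of $1.870$, and the resulting controller attains $2.254$.

Theorem 5 applies with $p=0.1081$ and $z=10$. Taking $a=p/2$ and $b=3p/2$ in (8) gives
$$\tau_{\max}\ \ge\ J(a,b)\approx\frac{1.5207-0.2810-0.2783}{0.1081}\approx8.89 .$$
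A coarse numerical search over $(a,b)$ indicates that the supremum is about $8.9$. This comparison places no limit on the controller order, whereas the controller in [15] has order twelve.

## VII. Conclusions

For scalar rational plants without poles or zeros on the imaginary axis, the maximum delay margin under simultaneous gain and phase margins $k>1$ and $0<\varphi<\pi$ is the value of an explicit problem in at most $3N$ variables. We do not claim that this problem is convex. However, every feasible point gives a lower bound together with controllers, and the conditions (5) certify a global optimum. For independent margins we have obtained the exact criterion of Theorem 2, but no finite parametrization. We have not estimated the controller order needed to approach $\tau_{\max}$.

## Appendix

We use the following *correction* repeatedly. If a sequence in $\mathcal A$ satisfies the $N$ conditions defining $\mathcal I$ with errors tending to zero, it can be moved into $\mathcal I$ by adding rational functions that tend to zero uniformly. These can be taken from a fixed finite-dimensional space of functions that vanish at $\infty$ to any prescribed order.

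### A. Proof of Lemma 1

Let $\tau$ be achievable. By (1), $1-1/T(i\omega)\notin V(\omega\tau)$ for finite $\omega$. Every point of $S(\infty)$ is a limit of values $\Delta(s_j)$, with a fixed $\Delta\in\Omega_\tau$ and $s_j\to\infty$ in $\mathbb C_+$. Hence $1-1/T(\infty)\notin S(\infty)$. Since $\partial S(\infty)\subset V(2\pi)$, continuity keeps $1-1/T(i\omega)$ outside $S(\infty)$ for all $|\omega|\tau\ge x_*$. Thus $T$ avoids $S(\omega\tau)$.

Conversely, let $T\in\mathcal I\cap\mathcal A$ avoid $S(\omega\tau)$. Each $\Delta\in\Omega_\tau$ maps the closed half plane into $S(\infty)$. So $1+T(\Delta-1)$ is bounded away from zero for large $|s|$, uniformly in $\Delta$. It has no zeros on the axis. Its number of zeros is therefore constant on the connected family $\Omega_\tau$, and this number is zero at $\Delta=1$. This proves (1).

It remains to make the controller rational and proper. The set $S(\infty)\cap\mathbb R$ is an interval containing $1$. Hence $1-1/y\notin S(\infty)$ for all $y$ in some compact complex neighborhood of the segment from $0$ to $T(\infty)$.

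For a fixed small $\alpha>0$, the functions $T(s)(1+\varepsilon s)^{-\alpha}$ take values in this neighborhood at all sufficiently high frequencies, independently of $\varepsilon>0$. On bounded sets they tend uniformly to $T$ as $\varepsilon\to0$. They thus avoid $S(\omega\tau)$ with a margin independent of small $\varepsilon$.

These functions vanish at $\infty$. They are therefore uniform limits of rational functions in $\mathcal A$ that vanish there to any prescribed order. A correction finishes the proof. ∎

### B. Proof of Theorem 2

**Lemma 7.** *For $\omega$ in an open arc $I\subset\hat{\mathbb R}$, let $X(\omega)$ be compact sets with connected complements and closed graph. Let $f_j$ be analytic and uniformly bounded in a one-sided neighborhood of $iI$, and converge locally uniformly to $f$. Suppose that the essential supremum of the distance from $(\omega,f_j(i\omega))$ to the graph of $X$ tends to zero. Then, for every $\omega\in I$, all cluster values of $f$ at $i\omega$ lie in $X(\omega)$.*

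*Proof.* Let $y\notin X(\omega)$. By Runge's theorem there is a polynomial $q$ with $|q|<1$ on $X(\omega)$ and $|q(y)|>1$. For large $j$, we have $|q(f_j)|\le1$ almost everywhere on a fixed arc about $i\omega$. The two-constants theorem gives $\limsup_{s\to i\omega}|q(f(s))|\le1$, so $y$ is not a cluster value. ∎

Write $f^\lambda$ for the dilation of $f$ by $\lambda<1$ in the disc variable $\zeta=(1-s)/(1+s)$. If the cluster values of $f$ at every $i\omega$ lie in $X(\omega)$, then the boundary graph of $f^\lambda$ approaches the graph of $X$ uniformly as $\lambda\to1$.

**Lemma 8.** *For each $\varepsilon>0$ there are Jordan domains $U(x)\supset S(x)$, $x\in\hat{\mathbb R}$, with the following properties. Their graph lies within distance $\varepsilon$ of that of $S$, they are constant for large $|x|$, and $U(-x)$ is the mirror image of $U(x)$. The Riemann maps $\Psi(x,\cdot):\mathbb D\to U(x)$, with $\Psi(x,0)=1$ and positive derivative at $0$, are jointly continuous. Moreover, there is an $r_0<1$ with $S(x)\subset\Psi(x,r_0\mathbb D)$ for all $x$.*

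*Proof.* Let $x_j=j\varepsilon/4$ for $0\le j\le L$, where $x_L\ge2\pi$. In descending order of $j$, choose Jordan domains $W(x_j)\supset S(x_j)$ within distance $\varepsilon/2$ of $S(x_j)$, each with closure inside the next. For their boundaries take level curves of the exterior Riemann map of $S(x_j)$, or a small circle if that set is a point. Then $W(0)$ and $W(x_L)$ are symmetric about the real axis.

Interpolate between consecutive boundaries by the level curves of a conformal map of the intervening ring onto an annulus. This gives an increasing, continuously varying family $W(x)$, which we keep constant for $x\ge x_L$.

Choose $x'>0$ with $S(x')\subset W(0)$. Set $U(x)=W\big(x+\frac\varepsilon4\min(1,x/x')\big)$ for $x\ge0$, and extend by symmetry. Carathéodory's kernel theorem gives the continuity of $\Psi$. The graphs of $\Psi(x,r\mathbb D)$, $r<1$, are open and cover the compact graph of $S$, which gives $r_0$. ∎

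Fix such a family. For $\tau>0$ and $0<r<1$, put
$$\Phi(\omega,\xi)=\frac{1}{1-\Psi(\omega\tau,\xi)},\qquad Y_r(\omega)=\mathbb C\setminus\Phi(\omega,r\mathbb D).$$
The sets $Y_r(\omega)$ are compact Jordan regions that decrease with $r$. Call $T\in\mathcal I$ *feasible at level $r$* if $T(i\omega)\in Y_r(\omega)$ almost everywhere. Small levels are feasible. Let $r(\tau)\in(0,1]$ be the supremum of the feasible levels.

The next lemma is a version of the flatness and winding number conditions of [8]. We give a proof based on Pick's theorem.

**Lemma 9.**

(a) *If $T$ is feasible at level $r'>r$, then $T$ is a locally uniform limit of functions in $\mathcal I\cap\mathcal A$ that avoid $\Psi(\omega\tau,r\mathbb D)$.*

(b) *The function $r(\tau)$ is continuous.*

(c) *If $r=r(\tau)<1$, then some $T$ is feasible at level $r$. For this $T$, the function $D=1-1/T$ belongs to $\mathcal D$, and $D(i\omega)\in\Psi(\omega\tau,r\,\partial\mathbb D)$ almost everywhere.*

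*Proof.* For (a), apply Lemma 7 to $T$ and correct the dilations $T^\lambda$.

For (b), let $r<r'<1$. Then $\Psi(\omega\tau_1,r\mathbb D)\subset\Psi(\omega\tau_2,r'\mathbb D)$ for all $\omega$, provided that $\tau_1$ and $\tau_2$ are close enough to a given $\tau>0$. This gives both upper and lower semicontinuity.

In (c), existence follows from Montel's theorem and Lemma 7. Let $\Theta$ be the inner factor of $T$, chosen real. Fix $r_1\in(r,1)$, and put $Z=\{\omega:T(i\omega)\in Y_{r_1}(\omega)\}$. Let $O$ be the real outer function of modulus $1/2$ on $Z$ and $1$ elsewhere. We claim that $\Theta O$ is a Blaschke product of degree at most $N-1$.

Suppose not. By Pick's theorem [4, Ch. I], with multiplicities, there is an $f\in\mathcal H_\infty$ with $\|f\|_\infty<1$ and $\Theta O-f\in B_pB_z\mathcal H_\infty$. Set $\mu=1-f/(\Theta O)$. Then
$$\mu T\in B_pB_z\mathcal H_\infty,\qquad |\mu(i\omega)-1|\le\|f\|_\infty\quad\text{for almost all }\omega\notin Z.$$
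Choose $\epsilon>0$ so that $|\arg\mu|\le\pi/2-2\epsilon$ off $Z$.

The function
$$Q=-\frac{\xi\,\partial_\xi\Phi}{\Phi}=\frac{\xi\,\partial_\xi\Psi}{\Psi-1}$$
is continuous and zero-free on $\hat{\mathbb R}\times\mathbb D$, and equals $1$ at $\xi=0$. It therefore has a continuous argument that vanishes at $\xi=0$.

By Walsh's theorem, every continuous real function on a Jordan curve is a uniform limit of imaginary parts of polynomials. Apply this on each curve $\partial Y_r(\omega)$, and use a partition of unity in $\omega$. We obtain finitely many continuous functions $c_j$ and an $r_2\in(r,r_1)$ with
$$\Big|\operatorname{Im}\sum_j c_j(\omega)\Phi(\omega,\xi)^j-\arg Q(\omega,\xi)\Big|<\epsilon\qquad(r\le|\xi|\le r_2).$$

We may take the $c_j$ to be trigonometric polynomials in $\zeta$. On the axis, $\sum c_jT^j$ is then a bounded analytic function plus a polynomial in $\bar\zeta$. Its imaginary part is therefore that of a bounded analytic function $u$. After symmetrizing, we have $u\in\mathcal H_\infty$ and $|\operatorname{Im}u(i\omega)-\arg Q(\omega,\xi)|<\epsilon$ wherever $T(i\omega)=\Phi(\omega,\xi)$ with $r\le|\xi|<r_2$.

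Now consider $T_\delta=T-\delta\mu Te^u\in\mathcal I$. At the frequencies just described, $T_\delta(i\omega)=\Phi(\omega,\xi_\delta)$, where
$$\xi_\delta=\xi\,\big(1+\delta\mu e^u/Q+O(\delta^2)\big)$$
uniformly, and $\operatorname{Re}(\mu e^u/Q)$ has a positive lower bound. At almost all other frequencies, $T(i\omega)\in Y_{r_2}(\omega)$. Thus $T_\delta$ is feasible at a level above $r$ for small $\delta>0$. This contradiction proves the claim.

It follows that $Z$ is a null set for every $r_1$, which gives the assertion on boundary values. It also follows that $\Theta=B_z\Theta_1$ with $\deg\Theta_1\le n-1$. Since $1/T$ is essentially bounded on the axis, the outer factor of $T$ is invertible in $\mathcal H_\infty$. Hence $D=(T-1)/T\in\mathcal D$. ∎

*Proof of Theorem 2.* Suppose that both alternatives hold, and take $T$ from Lemma 1. Choose $\varepsilon$ so small that $T$ avoids $U(\omega\tau)$ with a uniform margin. For $\lambda$ near $1$, the function $T^\lambda$ also avoids $U(\omega\tau)$, and $D^\lambda(i\omega)\in U(\omega\tau)$ by Lemma 7.

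Contracting $U(\omega\tau)$ to the point $1$ by means of $\Psi$ shows that the curve $1+T^\lambda(D^\lambda-1)$ misses the origin and has winding number zero. On the other hand,
$$1-T+TD\in(B_p/\Theta)\,\mathcal H_\infty,\qquad\deg\Theta\le n-1,$$
so this function has more zeros than poles inside the dilated contour. This contradicts the argument principle.

Suppose next that $\tau$ is not achievable. By Lemmas 1 and 9(a), $r(\tau)\le r_0<1$ for each family in Lemma 8. Lemma 9(c) gives
$$D_\varepsilon=\frac{B_pF_\varepsilon}{B_z\Theta_\varepsilon}\in\mathcal D$$
with boundary values in $U(\omega\tau)$. The functions $F_\varepsilon$ are uniformly bounded.

Along a sequence $\varepsilon\to0$, both $F_\varepsilon$ and $\Theta_\varepsilon$ converge locally uniformly, and the zeros of $\Theta_\varepsilon$ converge in $\mathbb C_+\cup i\hat{\mathbb R}$. The limit $D$ belongs to $\mathcal D$. Away from finitely many boundary points, the $D_\varepsilon$ are uniformly bounded near the axis. Lemma 7 gives $D(i\omega)\in S(\omega\tau)$ almost everywhere. ∎

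### C. Proof of Theorem 3, part 3

Let $\tau=\tau_{\max}\in(0,\infty)$ and $\omega_*=2(\pi-\varphi)/\tau$.

*Step 1: An extremal function.* Let $\tau_j'\uparrow\tau$ with $0<\tau_j'<\tau$. Since $\tau_j'$ is achievable, we can choose families in Lemma 8, with $\varepsilon_j\to0$, for which $r(\tau'_j)=1$. Since $\tau$ is not achievable, each family has $r(\tau)\le r_0$. By Lemma 9(b), there is a $\tau_j\in(\tau_j',\tau)$ with $r_0<r(\tau_j)<1$. Let $T_j$ be given by Lemma 9(c) at $\tau_j$.

The boundary values of $1-1/T_j$ lie outside $S(\omega\tau_j)$. This set contains a fixed disc about $1$, because $\gamma,\varphi>0$. Hence the $T_j$ are uniformly bounded, and a subsequence converges to some $T\in\mathcal I$.

The limit argument at the end of Appendix B shows that $D=1-1/T$ belongs to $\mathcal D$ and has boundary values in $S(\omega\tau)$. By Lemma 7, its cluster values at every $i\omega$ lie there too. In particular, $T$ is a Blaschke product of degree at most $N-1$ times an invertible element of $\mathcal H_\infty$.

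No function $1+\tilde T(\Delta-1)$ with $\tilde T\in\mathcal I$ vanishes identically, since it equals $\Delta$ at an unstable pole of $P$. Lemmas 1 and 9(a), with repeated use of Hurwitz's theorem, therefore give
$$D(s)\ne\Delta(s)\qquad\text{for all }s\in\mathbb C_+,\ \Delta\in\Omega_\tau. \tag{9}$$

For $|\omega|<\omega_*$, an interior point of $S(\omega\tau)$ has the form $\kappa e^{-i\theta}e^{-i\omega t}$ with $|\log\kappa|<\gamma$, $|\theta|<\varphi$ and $0\le t\le\tau$. By (9), it cannot be a cluster value of $D$ at $i\omega$. So near the segment $0<\omega<\omega_*$ we can define $w=\log D$, with cluster values on the boundary of the rectangle
$$R(\omega)=\{g-i\ell:\ |g|\le\gamma,\ -\varphi\le\ell\le\varphi+\tau\omega\}.$$

For $\omega_*<|\omega|\le\infty$, apply Lemma 7 to the $T_j$ and the disc $\{y:|y-1|\ge e^\gamma|y|\}$. It follows that all cluster values of $D$ there have modulus exactly $e^\gamma$. By reflection, $D$ is analytic across this arc, including at $\infty$.

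*Step 2: Continuity on $(0,\omega_*)$.* We use a subharmonic barrier, in the spirit of [2]. Fix $\omega^\circ\in(0,\omega_*)$. The cluster set of $w$ at $i\omega^\circ$ is connected. It is therefore a single corner unless it contains a point $q$ that is not a corner.

In the latter case, choose $f=c_1w+c_2s+c_3=x+iy$, with $|c_1|=1$, so that the moving side through $q$ lies on the line $x=0$, and $f=0$ at $(s,w)=(i\omega^\circ,q)$. This is possible because each side moves affinely with $\omega$.

Fix a small $\delta\in(0,1)$ and then a small half-disc $H$ centered at $i\omega^\circ$. On the part of $H$ where $|f|\le\delta$, we then have $|x|\le\delta^2/4$, and $x\to0$ at the axis.

For $|y_0|\le\delta/4$, the subharmonic function
$$v=|x|+\operatorname{Re}\,(f-iy_0)^2$$
is negative where $|f|=\delta$. Hence $\max(v,0)$, extended by zero where $|f|\ge\delta$, is bounded and subharmonic in $H$, and tends to zero on the diameter. Near $i\omega^\circ$ it is therefore at most $C\operatorname{Re}s$, with $C$ independent of $y_0$. Taking $y_0=y(s)$ gives
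$$|x(s)|\le C\operatorname{Re}s\quad\text{whenever }|f(s)|\le\delta/4 .$$

Since $f$ is bounded, $|f(s)|\le\delta/8$ implies $|f|\le\delta/4$ on a disc of radius $c\operatorname{Re}s$ about $s$, with a fixed $c>0$. The gradient estimate for the harmonic function $x$ on this disc gives $|f'(s)|\le C'$.

As $0$ is a cluster value of $f$, this bound forces $f(s)\to0$ as $s\to i\omega^\circ$. Thus $w$ is continuous up to the segment $0<\omega<\omega_*$. By reflection, it is analytic wherever its value is not a corner.

*Step 3: Direction of motion.* Write $w(i\omega)=g-i\ell$. At a point of analyticity, for $s=i\omega+\sigma$,
$$w(s)+ts=g+\sigma(t-\ell')-i(\ell-t\omega+\sigma g')+O(\sigma^2).$$
By (9), for $0\le t\le\tau$ and small $\sigma>0$, this number is not in $[-\gamma,\gamma]+i[-\varphi,\varphi]$. Consequently:

- on the side $g=-\gamma$, we have $\ell'\ge t$ for each $t\in[0,\tau]$ with $|\ell-t\omega|<\varphi$;
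- on the side $\ell=\varphi+\tau\omega$, we have $g'\ge0$;
- on the side $g=\gamma$, we have $\ell'\le t$ for each $t\in[0,\tau]$ with $|\ell-t\omega|<\varphi$;
- on the side $\ell=-\varphi$, we have $g'\le0$.

Take $t=0$ or $t=\tau$ near the corners. The four inequalities show that $w$ can enter a side only at its initial corner, and leave it only at its terminal corner, in the counterclockwise orientation.

The function $w$ cannot stay at a corner on an interval, since $D$ would then coincide with a member of $\Omega_\tau$. By uniform continuity, it passes only finitely many corners on each compact subinterval of $(0,\omega_*)$. It visits the sides cyclically in the order listed.

For $\omega>\omega_*$, the third inequality holds by the same argument, with $\ell$ any continuous phase lag and $\ell-t\omega$ read modulo $2\pi$. Since $\tau\omega+2\varphi>2\pi$ there, a suitable $t$ always exists. Thus, for $\omega>\omega_*$,
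$$\ell'\le\tau,\qquad\text{and}\qquad\ell'\le0\ \text{ whenever }|\ell-2\pi|<\varphi. \tag{10}$$

*Step 4: The points $0$ and $\omega_*$.* Let $\omega^\circ$ be one of these points. Let $\alpha(\omega)$ be the boundary value of a branch of $\arg(D-1)$ near $i\omega^\circ$. Since $D-1=-1/T$, the factorization in Step 1 shows that $\alpha$ is a smooth function plus the conjugate of a bounded function. So $\alpha$ has bounded mean oscillation [4, Ch. VI].

The function $(e^w-1)/w$ has a bounded logarithm for $|\operatorname{Re}w|\le\gamma$ and $|\operatorname{Im}w|\le2\pi-\varphi$. On $(0,\omega_*)$, an increment of $\alpha$ therefore equals $\pi/2$ times the number of corners passed, up to a bounded error. For $\omega>\omega_*$, the sum $\alpha+\ell$ is bounded, because $|D|=e^\gamma>1$. By (10) and symmetry,
$$\alpha(\omega'')\ge\alpha(\omega')-C$$
whenever $\omega'<\omega''$ are close to $\omega^\circ$ and on the same side of it.

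Hence $\alpha$ is bounded below to the left of $\omega^\circ$ and bounded above to the right. If it were unbounded, it would tend to $+\infty$ from the left or to $-\infty$ from the right. The difference of its means over $(\omega^\circ-\delta,\omega^\circ)$ and $(\omega^\circ,\omega^\circ+\delta)$ would then be unbounded as $\delta\to0$. This contradicts bounded mean oscillation.

So $\alpha$ is bounded, and $w$ passes only finitely many corners on all of $(0,\omega_*)$. The one-sided derivative bounds of Step 3 now show that $D(i\omega)$ has limits from both sides at $\omega^\circ$. By Lindelöf's theorem they agree, and $D$ is continuous at $i\omega^\circ$.

*Step 5: The design.* Since $D(0)$ is real and $\varphi<\pi$, we have $\ell(0)=0$. So $w$ starts on one of the sides $g=\pm\gamma$. Since $g(\omega_*)=\gamma$, its last side before $\omega_*$ is $g=\gamma$ or $\ell=\varphi+\tau\omega$. Therefore (6) holds for some $\nu\ge0$ and some $0<\omega_1<\dots<\omega_{2\nu}\le\omega_*$.

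By (9), $D$ omits the value $1$, so by Lemma 4 it has exactly $\nu$ zeros in $\mathbb C_+$. It has $d\le N-1$ poles there. Since $T\in\mathcal I$, the zeros include the unstable poles of $P$, and the poles include the nonminimum phase zeros of $P$. In particular, $\nu\ge n$.

Let $A$ be the all-pass function with $A(0)=1$ that cancels all zeros and poles of $D$ in $\mathbb C_+$. Then $AD=e^h$ with $h\in\mathcal A$.

We have $\ell(\omega_*)\le\varphi+\tau\omega_*=2\pi-\varphi$. By (10), $\ell\le2\pi-\varphi$ for all $\omega\ge\omega_*$. Together with Step 1, this proves (5). Moreover $\operatorname{Im}h(\infty)=0$, so
$$\pi(\nu-d)=\psi(\infty)=\ell(\infty)<2\pi .$$
Hence $\nu\le d+1\le N$, and we have a design.

Finally, (6) says that $\operatorname{Re}(h/\rho)=(-1)^\nu\beta/|\rho|$ on the axis. For $0\le l\le\nu-1$, the function $s^{2l}h/\rho$ is $O(s^{-2})$ at infinity and has only integrable boundary singularities. Cauchy's theorem gives (3). Since $h/\rho\in H^q$ for $1<q<2$, it is the Schwarz integral of its real part, so $h$ is given by (4). The design is thus balanced and satisfies (5). ∎
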